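# An $n^{3/2}$ Barrier for Mining Preferences from Superior and Inferior Examples, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user marks an object as superior if no other object dominates it, and as inferior otherwise. The user's preferences on some categorical attributes are unknown. How many labels are needed to predict the others? Suppose that a fixed number of attributes are totally ordered and that the objects show $n$ combinations of their values. With unlimited computation, $O(n\log n)$ labels suffice. We prove that, under the planted clique conjecture, a polynomial time learner needs $n^{3/2-o(1)}$ labels in the worst case, already for two attributes. This holds although the labels are free of noise and the learner sees all objects, chooses which are labeled, and may use any prediction rule. We also give a polynomial time learner that needs $\tilde O(n^{5/3})$ labels on every input. It needs only $\tilde O(n^{3/2})$ when the examples have polylogarithmic *overlap*, a condition met by random short-lists and by the hard instances. Under this condition the exponent $3/2$ is therefore exact. Finally, a few follow-up questions per mistake reduce the cost to $\tilde O(n)$ on every input.

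**Keywords:** preferences, skyline, sample complexity, planted clique

## 1. INTRODUCTION

Recommendation services must infer preferences that customers rarely spell out. Jiang, Pei, Lin, Cheung and Han [13] proposed to infer them from *superior and inferior examples*. Consider a travel agent who shows a customer some hotels. Everyone likes a low price, but the rankings of districts and of brands are personal. The customer discards a hotel when another one is at least as good in all respects and better in one. The agent sees that the hotel was discarded, but not which competitor caused this.

Jiang et al. showed that fitting preferences to such examples is NP-hard, and gave greedy heuristics. Their larger goal was to predict a customer's verdict on a whole market from a small number of examples. They advocated an interactive procedure for this purpose.

NP-hardness does not tell us whether this goal is attainable. A recommender need not produce preferences that fit the examples. Any rule that predicts well will do. We therefore ask: *how many examples does an efficient recommender need, and does interaction help?*

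Let $n$ be the number of combinations of categorical values in the market. We study a fixed number of totally ordered attributes, and more generally preferences of fixed order dimension. We make three contributions.

First, we show that computation, rather than information, limits preference mining. About $n\log n$ labels are enough information. Yet under the planted clique conjecture, no polynomial time learner beats guessing by a constant on all markets from $n^{3/2-\varepsilon}$ labels, even with two attributes. If each object has at most $s=n^\sigma$ possible dominators, where $0<\sigma\le1/2$, the barrier is $n^{1+\sigma}$.

Second, we give a polynomial time learner that needs $\tilde O(n^{5/3})$ labels on every input. By comparison, the minimal preferences sought in [13] can need $\Omega(n^2)$. On inputs of polylogarithmic overlap, defined in Section 2.1, the learner matches the lower bound for every $\sigma$. For unrestricted inputs we do not close the gap between $3/2$ and $5/3$.

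Last, we show that interaction removes the barrier. If the learner may show the customer parts of a list again, $\tilde O(n)$ labels suffice on every input.

Section 2 defines the problem and states the results. Section 3 reviews related work. Section 4 develops the learners, Section 5 proves the lower bound, and Section 6 concludes.

## 2. PROBLEM ANALYSIS

Table 1 collects the main notation. The symbol $\tilde O$ hides powers of $\log n$.

| Notation | Meaning |
|---|---|
| $V$, $n$ | The set of profiles and its size |
| $\prec$, $r$ | The unknown preference on $V$ and a bound on its dimension |
| $B(a)$ | The set of profiles better than $a$ |
| $E(\prec)$ | The set of pairs $(b,a)$ with $b\prec a$ |
| $(a,S)$ | An example with profile $a$ and list $S$ |
| $s$, $t$ | Bounds on list size and overlap |

**Table 1: Frequently used notation.**

### 2.1 Preferences and Examples

We use the model of [13]. A *market* $\mathcal O$ is a finite set of objects. The orders on *determined* attributes are known, and those on *undetermined* attributes are not. An object *dominates* another if it is equal or better on every attribute and better on at least one. It is *inferior* if some object of the market dominates it, and *superior* otherwise.

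The *profile* of an object is its tuple of undetermined values. All profiles belong to a known set $V$ of size $n$. The undetermined attributes induce a dominance order $\prec$ on $V$. We write $B(a)=\{b:b\prec a\}$ for the profiles better than $a$.

The preference has *dimension at most $r$* if it is the intersection of $r$ total orders on $V$. This holds when there are $r$ totally ordered, or *ranked*, undetermined attributes: sort $V$ by each attribute, breaking ties lexicographically. The synthetic attributes in [13] are products of two numeric orders, so each contributes at most two to the dimension.

Consider an object $q$ with profile $a$. If an object with the same profile beats $q$ on the determined attributes, the label of $q$ is known in advance, and we ignore $q$. Otherwise, let $S\subseteq V\setminus\{a\}$ consist of the other profiles of objects that are at least as good as $q$ on all determined attributes. Then

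$$q\text{ is inferior}\iff S\cap B(a)\ne\emptyset .$$

We call $(a,S)$ an *example* and $S$ its *list*. Its label is $+1$ if it is inferior and $-1$ if it is superior. A short-list that the customer judges on its own is simply a small market.

A collection of examples has *overlap at most $t$*, where $t\ge1$, if $|S\cap B(a')|\le t$ for every list $S$ in the collection and every profile $a'$ that is superior in some example of the collection.

**Example 1 (Random short-lists).** Take $m$ examples whose lists each come from $s$ independent draws from one distribution $\mu$ on $V$. Put $L=3\ln(mn)$. If $s\mu(B(a'))\ge L$, a given list misses $B(a')$ with probability at most $e^{-L}$. If no list misses it, then $a'$ is never superior. If $s\mu(B(a'))<L$, a given list has $6L$ or more draws in $B(a')$ with probability at most $2^{-6L}$. Hence, for any $\mu$, $s$ and $\prec$, the overlap is at most $18\ln(mn)$ with probability at least $1-(mn)^{-2}$. ∎

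### 2.2 Problem Definition

In both problems below, the learner knows $V$ and the bounds $r,s,t$. The choice $s=t=n$ imposes no restriction.

**Problem 1 (Online prediction).** *Examples arrive in an arbitrary order. Predict each label before it is revealed, making few mistakes in total.* ∎

**Problem 2 (Market prediction).** *Given a market $\mathcal O$ and a set $T\subseteq\mathcal O$ of targets, ask for the labels of at most $m$ objects, chosen adaptively, and predict the labels of all targets.* ∎

In Problem 2, the bounds $s$ and $t$ refer to the examples given by $T$. The *accuracy* is the expected fraction of targets predicted correctly. Polynomial time means polynomial in $n$ and the size of the market.

An online learner with at most $K$ mistakes achieves accuracy $1-\alpha$ from $m=\lceil K/\alpha\rceil$ labels. Choose $i$ uniformly from $\{0,\dots,m-1\}$, train on $i$ independent uniform targets, and use the resulting predictor. Its expected error is the expected number of mistakes in $m$ rounds, divided by $m$. We therefore prove upper bounds for Problem 1 and the lower bound for Problem 2.

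There are at most $(n!)^r$ preferences. Following the majority of those consistent with the past makes at most $rn\log_2n$ mistakes [15], if time is unlimited.

**Example 2 (One ranked attribute).** With a single ranking, $(a,S)$ is inferior exactly when
$$\sum_{b\in S}2^{-\mathrm{rank}(b)}>2^{-\mathrm{rank}(a)}.$$
This is a halfspace in $n$ dimensions. Linear programming and the standard VC bound give accuracy $0.99$ from $O(n)$ random labels.

The consistent preference with the smallest transitive closure, which is the objective in [13], does much worse. Let the targets be the $n^2/4$ examples $(a,\{b\})$ with $b$ in the better half and $a$ in the worse half. That preference contains only the pairs already seen, so it needs $\Omega(n^2)$ labels. ∎

### 2.3 The Number of Examples

**Theorem 1 (Upper bound).** *For every fixed $r$, there is a deterministic online learner, running in polynomial time per example, that makes*
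$$O\!\left(\min\{nst,\ n^{3/2}t^{1/2},\ n^{5/3}\}\,\log^{2r+1}n\right)$$
*mistakes whenever the preference has dimension at most $r$, the lists have size at most $s$, and the overlap is at most $t$.*

The lower bound rests on a standard assumption, which we take in the form used in [14].

**Planted clique conjecture.** *Fix $0<\delta<1/2$. No randomized polynomial time test distinguishes, with both error probabilities tending to zero, the random graph $G(\nu,1/2)$ from the same graph with a clique added on a uniformly random set of $\lceil\nu^{1/2-\delta}\rceil$ vertices.*

**Theorem 2 (Lower bound).** *Assume the planted clique conjecture. Fix $0<\sigma\le1/2$ and $\varepsilon,\beta>0$. No randomized polynomial time learner for Problem 2 uses at most $n^{1+\sigma-\varepsilon}$ labels and has accuracy at least $1/2+\beta$, for all large $n$, on all instances with*

- *two numeric determined attributes and two ranked undetermined attributes, each of the latter having $n$ values;*
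- *lists of size at most $n^\sigma$ and overlap at most $\ln^5n$;*
- *$|E(\prec)|\le n^{1+\sigma}$.*

**Corollary 1 (Exact exponent).** *Assume the planted clique conjecture. Fix $r\ge2$ and $0<\sigma\le1$, and let $\ln^5n\le t\le n^{o(1)}$. For dimension at most $r$, list size at most $n^\sigma$ and overlap at most $t$, the optimal exponent of $n$ in the number of labels needed for accuracy $0.99$ in polynomial time is $1+\min\{\sigma,1/2\}$.*

Theorem 2 also bears on the complexity measure $|E(\prec)|$ of [13]. A label is a disjunction of $|E(\prec)|$ out of $n^2$ features, one for each pair of profiles. Winnow [15] thus makes $O(|E(\prec)|\log n)$ mistakes. Under the conjecture, this exponent is optimal when $|E(\prec)|$ is bounded by $n^{1+\sigma}$ with $0<\sigma\le1/2$.

A *follow-up question* on an example $(a,S)$ asks for the label of $(a,S')$ for some $S'\subseteq S$.

**Theorem 3 (Interaction).** *For every fixed $r$, there is a polynomial time online learner that asks at most $\lceil\log_2n\rceil$ follow-up questions after each mistake, and makes $O(n\log^{2r+1}n)$ mistakes for every preference of dimension at most $r$ and arbitrary lists.*

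## 3. RELATED WORK

Jiang et al. [13] introduced the model and studied the existence and minimality of consistent preferences. Mindolin and Chomicki [16] used the same kinds of examples to elicit the relative importance of attributes. These studies concern fitting given examples, whereas we bound the number of examples needed for prediction.

An example is a bag of comparisons whose label is their disjunction, as in multiple-instance learning [3]. For single comparisons, Hazan, Kale and Shalev-Shwartz [12] learn rankings efficiently from nearly linearly many examples. They use matrix exponential updates [19] and a logarithmic decomposition of triangular matrices. The case $s=1$ of Theorem 1 is essentially their method. The second-order correction in our update is also known [18], and we reprove it as Lemma 1. Section 4 adds the treatment of long lists.

Gaps between statistical and computational sample complexity were first shown for classes built from cryptographic primitives [9, 17]. Berthet and Rigollet [2] derived such a gap for sparse principal components from planted clique. Daniely, Linial and Shalev-Shwartz [7] obtained one for agnostic learning of halfspaces over sparse vectors, assuming hardness of random 3SAT. They noted that the freedom to use any predictor is an obstacle to reductions from planted clique. Later work derived regret lower bounds for online local learning from planted clique [1], and lower bounds for several regression problems from variants of it [4]. Theorem 2 concerns classification with noise-free labels and uses the ordinary conjecture.

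Our reduction draws on three earlier ideas. Daniely and Shalev-Shwartz [8] use the fact that a long random disjunction is almost surely true. Dughmi [11] hides an unknown clique among overlapping cliques planted by the reduction. Brennan, Bresler and Huleihel [5] convert edges into Poisson counts.

The closest hardness result is due to Kothari, Vempala, Wein and Xu [14]. They reduce planted clique to the recovery of many disjoint cliques when enough vertices remain uncovered. For cliques covering all vertices, they give evidence from low-degree polynomials. We need every target to be covered, and our learner recovers nothing. We meet these needs by planting an overlapping cover, extracting a disjoint preference from it, and measuring the effect of one member of the cover on the learner's predictions.

## 4. A SPECTRAL METHOD

The method treats long and short lists differently. A superior example with a long list rules out many pairs at once. Short lists are handled by a matrix that shares evidence among profiles.

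### 4.1 The Algorithm

Fix an integer cutoff $w\ge1$, and put
$$\ell=\lceil\log_2n\rceil,\qquad \gamma=\ell^r,\qquad \tau=\min\{t,w\},\qquad \eta=\frac1{6\gamma w\tau}.$$
Let $e_a$ and $\mathbf 1_S$ denote indicator vectors in $\mathbb R^V$. We encode an example by the symmetric matrix of order $2n+1$
$$X(a,S)=\begin{pmatrix}0&e_a\mathbf 1_S^{\top}&0\\ \mathbf 1_Se_a^{\top}&0&0\\0&0&-1\end{pmatrix}.$$

**Algorithm 1: The spectral learner.** Start with $A=\emptyset$, $F=\emptyset$ and $H=0$. For each example $(a,S)$:

1. Let $S'=\{b\in S:(b,a)\notin F\}$ and $X=X(a,S')$.
2. If $a\notin A$ or $|S'|>w$, predict inferior.
3. Otherwise, compute $\operatorname{tr}(e^HX)$ to within an additive error of $1$. Predict inferior if the result is positive, and superior if it is not.
4. Receive the label $y$. If Step 3 made a mistake, add $\eta yX-\eta^2X^2$ to $H$.
5. If $y=-1$, add $a$ to $A$ and add $S\times\{a\}$ to $F$.

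No pair $(b,a)\in F$ satisfies $b\prec a$. Thus $(a,S')$ and $(a,S)$ have the same label.

### 4.2 Counting Mistakes

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be symmetric $p\times p$ matrices with $\eta\|Y_i\|\le1/2$, and let $H_i=\sum_{j\le i}(\eta Y_j-\eta^2Y_j^2)$. If $\operatorname{tr}(e^{H_{i-1}}Y_i)\le1$ for all $i$, then every vector $u$ satisfies*
$$\sum_iu^\top Y_iu\le\eta\sum_i\|Y_iu\|^2+\frac{\|u\|^2\ln(p+m)}{\eta}.$$
*Here $0<\eta\le1$.*

**Proof.** For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Together they give
$$\operatorname{tr}e^{H_i}\le\operatorname{tr}\big(e^{H_{i-1}}(I+\eta Y_i)\big)\le\operatorname{tr}e^{H_{i-1}}+1 .$$
So every eigenvalue of $H_m$ is at most $\ln(p+m)$. Expanding $u^\top H_mu\le\|u\|^2\ln(p+m)$ proves the claim. ∎

Let $A^*$ be the set of profiles that are superior in some example of the sequence.

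**Lemma 2.** *The set $\{(a,b):a\in A^*,\ b\prec a\}$ is a disjoint union of nonempty rectangles $R_\omega\times C_\omega$ such that each profile lies in at most $\gamma$ sets $R_\omega$ and at most $\gamma$ sets $C_\omega$.*

**Proof.** In each of the $r$ total orders, write the ranks as $\ell$-bit strings, with better profiles first. If $b$ precedes $a$, there is exactly one string $z$ such that the rank of $b$ begins with $z0$ and that of $a$ begins with $z1$. Otherwise there is none.

For a tuple of strings $\omega=(z_1,\dots,z_r)$, let $R_\omega$ contain the profiles in $A^*$ whose $i$-th rank begins with $z_i1$ for every $i$. Let $C_\omega$ contain the profiles in $V$ whose $i$-th rank begins with $z_i0$ for every $i$. Discard empty rectangles. For a profile in $R_\omega$ or $C_\omega$, the lengths of the $z_i$ determine $\omega$, and there are $\ell^r$ choices of lengths. ∎

**Lemma 3.** *Step 3 makes $O(\gamma^2nw\tau\log n)$ mistakes, for any $w\le n$.*

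**Proof.** Consider the vectors $u_\omega=(\mathbf 1_{R_\omega},\mathbf 1_{C_\omega},0)$ together with $u_0=(0,0,1)$. Sums over $u$ refer to this family. By Lemma 2, $\sum_u\|u\|^2\le2n\gamma+1\le3n\gamma$.

Take an example that reaches Step 3, so that $a\in A^*$ and $|S'|\le w$. Then
$$y\sum_uu^\top Xu=y\,\big(2|S'\cap B(a)|-1\big)\ge1.\tag{1}$$
Each $C_\omega$ is contained in $B(a')$ for some $a'\in A^*$, so $|S'\cap C_\omega|\le\tau$. Also $\sum_\omega|S'\cap C_\omega|\le\gamma w$. Therefore
$$\sum_u\|Xu\|^2=\sum_\omega|S'\cap C_\omega|^2+\sum_{\omega:\,a\in R_\omega}|S'|+1\le3\gamma w\tau.\tag{2}$$

Apply Lemma 1 to the matrices $yX$ of the first $m$ mistakes in Step 3. Its hypotheses hold because $\|X\|\le\sqrt w$, and because a mistake implies $y\operatorname{tr}(e^HX)\le1$. Summing over $u$ and using (1) and (2) gives
$$m\le m/2+18\gamma^2nw\tau\ln(2n+1+m).$$
The coefficient of the logarithm is polynomial in $n$, so $m=O(\gamma^2nw\tau\log n)$. ∎

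**Proof of Theorem 1.** We may assume $s,t\le n$. A mistake in Step 2 adds a new profile to $A$ or more than $w$ new pairs to $F$. There are at most $n+n^2/w$ such mistakes, and at most $n$ if $w\ge s$. Adding the bound of Lemma 3, the choices
$$w=s,\qquad w=\lceil\sqrt{n/t}\,\rceil,\qquad w=\lceil n^{1/3}\rceil$$
give the three terms of the theorem. The learner uses the best choice.

The matrix $H$ is updated polynomially many times, so its norm and bit length are polynomial in $n$. A truncated Taylor series then performs Step 3 in polynomial time. ∎

### 4.3 Using Follow-Up Questions

**Proof of Theorem 3.** Keep a copy of Algorithm 1 with $s=t=w=1$. On $(a,S)$, predict inferior exactly when the copy would predict inferior on $(a,\{b\})$ for some $b\in S$.

If this wrongly predicts inferior, give the copy one such example $(a,\{b\})$ with label $-1$. If it wrongly predicts superior, find some $b\in S\cap B(a)$ by halving $S$ with at most $\lceil\log_2n\rceil$ follow-up questions. Then give the copy $(a,\{b\})$ with label $+1$.

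In both cases the copy receives a correctly labeled example on which it errs. By Theorem 1, this happens $O(n\log^{2r+1}n)$ times. ∎

## 5. THE LOWER BOUND

Suppose that a learner $\mathcal A$ contradicts Theorem 2. We may assume that it obeys its time and label bounds on all inputs, by stopping it and guessing when necessary. We use it to detect a planted clique in a graph on $\nu$ vertices.

Put $\delta=\min\{\varepsilon/3,1/10\}$ and
$$\kappa=\frac{\lceil\nu^{1/2-\delta}\rceil}{\nu},\qquad N=\Big\lfloor\frac{\nu}{\ln^4\nu}\Big\rfloor,\qquad\lambda=\ln N,$$
$$g=\lceil\lambda^2/\kappa\rceil,\qquad s=\lceil\lambda^4/\kappa\rceil,\qquad D=\lfloor N/(10s)\rfloor,\qquad M=ND.$$
Then $g$ and $s$ are $N^{1/2+\delta+o(1)}$, while $\kappa N$ and $D$ are $N^{1/2-\delta+o(1)}$. A quantity is *negligible* if it is $N^{-\omega(1)}$. Throughout, $\nu$ is large. We ignore the negligible error of sampling with finitely many random bits.

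### 5.1 The Hard Markets

A *block* has $2N$ profiles, called $N$ *rows* and $N$ *columns*. It is generated as follows.

Draw independent *bicliques* $(R_1,C_1),\dots,(R_g,C_g)$. Each row joins $R_j$, and each column joins $C_j$, independently with probability $\kappa$.

For a row $a$ and $0\le i\le g$, an *$i$-list for $a$* is the set obtained from $s$ independent uniform draws among the columns outside
$$\bigcup\{C_j:\ j\le i,\ a\in R_j\}.$$
If no column remains, the list is empty. A $0$-list is thus unrestricted, and a $g$-list avoids every biclique containing $a$.

Each row has $D$ *slots*, making $M$ slots in all. Independently for each slot $x$, choose a uniform sign $y_x$. Let $L_x$ be a $0$-list for its row if $y_x=+1$, and a $g$-list if $y_x=-1$. Write $Z=(L_x,y_x)_x$ for the data of the block.

The market uses $J=\lceil s^{1/\sigma}/(2N)\rceil$ independent blocks on disjoint sets of profiles, so $n=2NJ$. Since $s^{1/\sigma}\ge s^2\ge2N$, we have $s^{1/\sigma}\le n\le2s^{1/\sigma}$. In particular, $s\le n^\sigma$ and $n$ is polynomial in $N$.

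Number all slots $k=1,2,\dots$. On both determined attributes, smaller values are better. For slot $k$, create a target object with the profile of its row and with determined values $(2sk+s,\ s-2sk)$. For the members of its list, numbered $i=0,1,\dots$, create objects with those profiles and with determined values $(2sk+i,\ s-i-2sk)$.

On the determined attributes, objects from different slots are incomparable, and so are the members of one list. Each member is better than its target on these attributes. Hence every non-target is superior, and each target has exactly its assigned list. The number of targets is
$$|T|=nD/2=ns\,N^{-2\delta+o(1)}\ge n^{1+\sigma-2\delta-o(1)}.$$
So $\mathcal A$ asks for $o(|T|)$ labels.

Call the bicliques of a block *typical* if

- all sets $R_j$ and $C_j$ have size between $\kappa N/2$ and $2\kappa N$;
- every row lies in at least one biclique;
- every row and every column lies in at most $2\lambda^2$ bicliques.

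Since $\lambda^2\le g\kappa\le\lambda^2+1$, Chernoff bounds show that typicality fails with negligible probability. When it holds, each row excludes at most $4\lambda^2\kappa N=o(N)$ columns.

**Lemma 4.** *Except with negligible probability, there are two rankings under which each target has its assigned label $y_x$ and the instance meets all restrictions of Theorem 2.*

**Proof.** Assume that all blocks have typical bicliques. In each block, let every row $a$ choose an index $j(a)$ with $a\in R_{j(a)}$. Let every column lying in some $C_j$ choose one such $j$ as its *owner*, uniformly and independently. Let $C'_j$ be the set of columns owned by $j$. Its expected size is at least $\kappa N/(4\lambda^2)$. Except with negligible probability, every $C'_j$ therefore has size at least $\kappa N/(8\lambda^2)$.

Define $B(a)=C'_{j(a)}$ for rows and $B(c)=\emptyset$ for columns. A $g$-list for $a$ avoids $B(a)$, so it makes its target superior. A $0$-list misses $B(a)$ with probability at most
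$$\exp\big(-s\kappa/(8\lambda^2)\big)\le e^{-\lambda^2/8}.$$
By a union bound, all labels are correct except with negligible probability.

Each draw in a list falls in a given $C_j$ with probability at most $3\kappa$. The expected number of such draws is at most $4\lambda^4$. Chernoff and union bounds make the overlap at most $\lambda^5\le\ln^5n$, except with negligible probability. Also $|E(\prec)|\le n\kappa N\le ns\le n^{1+\sigma}$.

It remains to give the rankings. For each index $j$ of each block, form a group consisting of $C'_j$ and the rows that chose $j$. Put each unowned column in a group of its own. The first ranking lists the groups in some order, with columns before rows inside each group. The second reverses the order of the groups, the order of the columns in each group, and the order of the rows in each group. It still puts columns before rows inside a group.

One profile precedes another in both rankings exactly when they are a column and a row of the same group. Giving each profile its own value on each of two attributes realizes $\prec$. ∎

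### 5.2 Isolating One Biclique

We first turn $\mathcal A$ into a predictor for a single slot. Given block data $Z$, a slot $x$ and a list $L$, define a random value $h_x(Z,L)\in\{-1,0,1\}$ as follows.

1. Replace $L_x$ by $L$.
2. Generate $J-1$ fresh blocks, and insert the given block at a uniformly random position among them.
3. Run $\mathcal A$ on the resulting market. Answer with the assigned signs for targets and with $-1$ for other objects.
4. If $\mathcal A$ asks for the label of $x$, stop and return $0$. Otherwise return its prediction for $x$.

This takes polynomial time and never reads the original pair $(L_x,y_x)$.

By Lemma 4, the average product of label and prediction over all targets has expectation at least $2\beta-o(1)$. Replacing the predictions on queried targets by $0$ changes this by $o(1)$. As the blocks are independent and identically distributed,
$$\mathbb E\,\frac1M\sum_xy_x\,h_x(Z,L_x)\ge2\beta-o(1).\tag{3}$$

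Let $L_x^i$ be a fresh $i$-list for the row of $x$. For $1\le i\le g$, define
$$\Delta_i=\frac1M\sum_x\mathbb E\big[h_x(Z,L_x^{i-1})-h_x(Z,L_x^i)\ \big|\ \text{bicliques},\,Z\big].$$
This measures how the predictions change when a list also avoids the $i$-th biclique.

**Lemma 5.** *If $i$ is uniform in $\{1,\dots,g\}$ and independent of the block, then*
$$\Pr[\Delta_i\ge2\beta/g]\ge\beta/(5\lambda^2).$$

**Proof.** Given the bicliques, $(L_x,y_x)$ is independent of the other slots. The left side of (3) therefore equals
$$\frac12\,\mathbb E\,\frac1M\sum_x\big(h_x(Z,L_x^0)-h_x(Z,L_x^g)\big)=\frac12\sum_{j=1}^g\mathbb E\Delta_j .$$
Hence $\mathbb E\Delta_i\ge3\beta/g$ for uniform $i$.

For a row outside $R_i$, the $(i-1)$-lists and the $i$-lists have the same distribution. Its slots contribute nothing to $\Delta_i$. So $\Delta_i\le2|R_i|/N$, which is at most $4\kappa$ for typical bicliques and at most $2$ always. It follows that
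$$\frac{3\beta}g\le\frac{2\beta}g+4\kappa\Pr[\Delta_i\ge2\beta/g]+N^{-\omega(1)}.$$
Since $g\kappa\le\lambda^2+1$, the claim follows. ∎

### 5.3 Detecting a Hidden Biclique

Consider the following *stream problem*. Each row has a stream of independent random columns. In the *null case*, all entries are uniform. In the *planted case*, a hidden biclique $(R,C)$ is drawn with inclusion probability $\kappa$. Entries for rows in $R$ are then uniform outside $C$, and all other entries are uniform.

**Lemma 6.** *There is a polynomial time test that reads at most $N/2$ entries of each stream, accepts with negligible probability in the null case, and accepts with probability at least $\beta/(6\lambda^2)$ in the planted case.*

**Proof.** Choose $i$ uniformly from $\{1,\dots,g\}$ and generate the bicliques with indices $j\ne i$. To *filter* the stream of row $a$ by a set $I$ of indices means to skip entries lying in some $C_j$ with $j\in I$ and $a\in R_j$. No stream entry is used twice. The test proceeds as follows.

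1. Build $Z$. For each slot choose a uniform sign $y_x$. If it is $+1$, draw a $0$-list using private randomness. If it is $-1$, take the next $s$ entries of the row's stream, filtered by $\{j:j\ne i\}$.
2. For each slot, form $L'_x$ from the next $s$ entries of the row's stream, filtered by $\{j:j<i\}$. Also draw an $(i-1)$-list $L''_x$ using private randomness.
3. With fresh randomness in each evaluation, compute
$$\widehat\Delta=\frac1M\sum_x\big(h_x(Z,L''_x)-h_x(Z,L'_x)\big).$$
Accept if $\widehat\Delta\ge\beta/g$.

The test rejects if it would need more than $N/2$ entries of a stream. Each row needs at most $2Ds\le N/5$ surviving entries. Except with negligible probability over the bicliques, each entry survives with probability $1-o(1)$. So this cutoff has negligible probability, and we analyze the test without it.

In the planted case, put $(R_i,C_i)=(R,C)$. The streams already avoid this biclique, and the filters remove the others. Thus the bicliques and $Z$ have the distribution of a block, independently of $i$. Each $L'_x$ is a fresh $i$-list. Conditional on $i$, the bicliques and $Z$, the mean of $\widehat\Delta$ is $\Delta_i$.

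In the null case, both $L'_x$ and $L''_x$ are fresh $(i-1)$-lists. The conditional mean of $\widehat\Delta$ is zero, however $\mathcal A$ behaves.

In both cases the $M$ summands are conditionally independent and lie in $[-2,2]$. By Hoeffding's inequality, $\widehat\Delta$ differs from its conditional mean by $\beta/g$ or more with probability at most
$$2\exp\big(-M\beta^2/(8g^2)\big).$$
This is negligible, because $M/g^2=N^{1/2-3\delta+o(1)}$ and $\delta\le1/10$. The null case follows, and Lemma 5 gives the planted case. ∎

### 5.4 The Reduction from Planted Clique

**Proof of Theorem 2.** Put $\rho=\lceil\lambda^3\rceil$. Split the first $2N\rho$ vertices of the input graph into $\rho$ groups, each with $N$ rows and $N$ columns.

We use a theorem of Diaconis and Freedman [10]. For $k$ draws from an urn of $\nu$ balls in two colors, the color sequences obtained with and without replacement are at total variation distance $O(k/\nu)$. Here $2N\rho/\nu=o(1)$. In the planted case we may therefore assume, at a cost of $o(1)$ in probability, that the chosen vertices belong to the clique independently with probability $\kappa$.

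The bipartite graphs of the $\rho$ groups are then independent. In one group, let $R$ and $C$ be the rows and columns in the clique, with $R=C=\emptyset$ in the null case. Pairs in $R\times C$ are edges. Every other row–column pair is an edge independently with probability $1/2$.

For each non-edge $(a,c)$, draw a Poisson variable of mean $\ln2$ conditioned to be positive. Put that many copies of $c$ into a bag for row $a$, and shuffle each bag.

A Poisson variable of mean $\ln2$ is zero with probability $1/2$. Given $(R,C)$, the multiplicities are therefore independent Poisson variables of mean $\ln2$ outside $R\times C$, and zero inside. Conditional on its length, each shuffled bag consists of independent uniform draws from the columns allowed for its row. The length is Poisson with mean at least $(N-|C|)\ln2$, so all lengths exceed $N/2$ except with negligible probability. The bags thus supply the streams required by Lemma 6.

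Run that test independently on the $\rho$ groups, and report a clique if any run accepts. In the null case this happens with negligible probability. In the planted case it fails with probability at most
$$\big(1-\beta/(6\lambda^2)\big)^{\rho}+o(1)=o(1).$$
The procedure takes polynomial time, contradicting the planted clique conjecture. ∎

The determined attributes serve only to keep different lists apart. If each set $\{a\}\cup L_x$ is shown as a separate short-list, they can be dropped. All columns are superior, so marking the entire skyline of such a short-list reveals nothing beyond $y_x$. The same lower bound therefore applies to the number of these short-lists that must be labeled in full.

## 6. CONCLUSIONS

We studied how many superior and inferior examples are needed to predict a preference of fixed dimension. Nearly linearly many suffice with unlimited computation, with a single ranked attribute, or with follow-up questions. With two ranked attributes and no follow-up questions, the planted clique conjecture forces $n^{3/2-o(1)}$ labels in polynomial time. This gives a complexity-theoretic reason for the kind of interaction advocated in [13].

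The lower bound is matched when the overlap is polylogarithmic. Two questions remain open. One is whether $n^{3/2+o(1)}$ labels suffice for arbitrary overlap, where our bound is $\tilde O(n^{5/3})$. The other is whether the lower bound holds for uniformly random short-lists, since the lists in our construction depend on the hidden preference. The second question appears close to community detection with many communities [6, 14].
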